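\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\LL}{\mathrm{LL}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Stern--Wolkowicz decomposition of $Z$-transformations
over semialgebraic and other tame cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over a polyhedral cone, every $Z$-transformation is a multiple of the identity minus a positive transformation. Over a Lorentz cone, every $Z$-transformation is a Lyapunov-like transformation minus a positive one. The question of which other cones admit such representations goes back to Schneider and Vidyasagar (1970) and to Stern and Wolkowicz (1994). We answer it for all proper cones that are tame, that is, definable in an o-minimal structure; this class contains every semialgebraic proper cone as well as the exponential and power cones. Our main result is that a tame proper cone admits the second representation if and only if it is a direct sum of a polyhedral cone and Lorentz cones. No self-duality, homogeneity, or other condition on the automorphism group is assumed. We also show that a tame proper cone admits the first representation only if it is polyhedral, and that every nonpolyhedral tame self-dual cone carries a completely mixed $Z$-transformation with value zero that is not a singular $M$-transformation.
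\end{abstract}

\section{Introduction}

A $Z$-matrix can always be written as $rI-S$ with $S$ nonnegative. This representation brings Perron--Frobenius theory to bear on $Z$-matrices; it shows, for instance, that a completely mixed $Z$-matrix with game value zero is a singular $M$-matrix. Gowda \cite{gowda} proved that over any self-dual cone, a $Z$-transformation with value zero is completely mixed exactly when it is space-irreducible. His proof works with exponentials in place of the representation $rI-S$, and he gives an example (\cite{gowda}, Example 4.4) in which that representation is impossible. In the example, the transformation is Lyapunov-like. The present paper determines when Lyapunov-like transformations are the only obstruction.

We first fix the terminology. Let $K$ be a proper cone in a finite dimensional real inner product space $\V$, with dual $K^*$, and let
$$\Gamma(K):=\{(z,y)\in K\times K^*:\ \ip{z}{y}=0\}.$$
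A linear transformation $L$ on $\V$ is a {\it $Z$-transformation} if $\ip{Lz}{y}\leq 0$ on $\Gamma(K)$, {\it Lyapunov-like} if $\ip{Lz}{y}=0$ on $\Gamma(K)$, and {\it positive} if $L(K)\subseteq K$. These classes are denoted by $Z(K)$, $\LL(K)$, and $\pi(K)$. By \cite{sv}, $L\in Z(K)$ if and only if $\exp(-tL)\in\pi(K)$ for all $t\geq 0$, and
$$\R I-\pi(K)\ \subseteq\ \LL(K)-\pi(K)\ \subseteq\ Z(K)=\overline{\R I-\pi(K)}.$$
We say that $K$ has the {\it Stern--Wolkowicz property}, or (SW), if
$$Z(K)=\LL(K)-\pi(K).$$
This means that every generator of a $K$-preserving semigroup is a generator of automorphisms plus a positive transformation, in analogy with Lindblad's form of the generator of a completely positive semigroup \cite{lindblad}. By a {\it Lorentz cone} we mean a cone isomorphic to
\begin{equation}\label{lorentz}
\{(\alpha,\eta,\beta)\in\R\times\R^d\times\R:\ \alpha,\beta\geq 0,\ \alpha\beta\geq|\eta|^2\},\qquad d\geq 1.
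\end{equation}
The following results are known.

\begin{theorem}\label{known}
\begin{itemize}
\item[$(1)$] {\rm (Schneider and Vidyasagar \cite{sv})} If $K$ is polyhedral, then $Z(K)=\R I-\pi(K)$.
\item[$(2)$] {\rm (Stern and Wolkowicz \cite{sw}, Theorem 4.2)} Lorentz cones have {\rm (SW)}.
\item[$(3)$] {\rm (Gritzmann, Klee, and Tam \cite{gkt})} If $\dim\V\geq 3$ and $K$ is smooth or strictly convex, then $Z(K)\neq\R I-\pi(K)$; so {\rm (SW)} fails if, in addition, $\LL(K)=\R I$. On the other hand, $Z(K)=\R I-\pi(K)$ for certain nonpolyhedral cones.
\item[$(4)$] {\rm (Kuzma, Omladi\v{c}, \v{S}ivic, and Teichmann \cite{kost})} The symmetric cone of a simple Euclidean Jordan algebra has {\rm (SW)} if and only if the rank is at most two.
\end{itemize}
\end{theorem}

For further work on the Lorentz and semidefinite cones, see \cite{ng,ksz}. Schneider and Vidyasagar asked for a description of the cones satisfying the equality in Item $(1)$, and Stern and Wolkowicz asked whether every proper cone has (SW); see \cite{gkt}. Items $(3)$ and $(4)$ give counterexamples at two extremes, where the automorphism group is either very small or transitive. They leave the general question:
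\begin{center}
{\it Which proper cones have the Stern--Wolkowicz property?}
\end{center}

We call $K$ {\it tame} if it is definable in an o-minimal expansion of the real field \cite{dm}. Semialgebraic cones are tame; among them are spectrahedral cones and their projections, hyperbolicity cones, and copositive cones. By Wilkie's theorem \cite{wilkie}, so are the exponential, power, and $p$-norm cones. Our main result (Theorem \ref{main}) is:
\begin{itemize}
\item {\it A tame proper cone has {\rm (SW)} if and only if it is a direct sum of a polyhedral cone and Lorentz cones.}
\end{itemize}
Either kind of summand may be absent. We also show (Theorem \ref{svthm}):
\begin{itemize}
\item {\it A tame proper cone satisfies $Z(K)=\R I-\pi(K)$ if and only if it is polyhedral. For a tame self-dual cone, this holds if and only if every completely mixed $Z$-transformation with value zero is a singular $M$-transformation.}
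\end{itemize}
The nonpolyhedral examples in Item $(3)$ show that tameness cannot be dropped from either classification.

The main difficulty is that nothing is known in advance about the Lie algebra $\LL(K)$; in particular, it need not be reductive. We therefore use (SW) itself to produce automorphisms. In Section 3 we show that it forces open orbits on the set of extreme rays. In Section 4 we magnify $K$ at a point of such an orbit. The limit cone has a dilation, and we prove that under (SW) the dilation comes from $K$. This yields a grading $\V=\V_0\oplus\V_1\oplus\V_2$ similar to a Peirce decomposition. In Section 5 we use the grading and three explicit $Z$-transformations to finish by induction on the dimension. Item $(4)$ is not assumed in the proof, but one of the three transformations is modelled on the example of \cite{kost}.

\section{Preliminaries}

Throughout, $K$ is a proper cone in $\V$, with interior $K^\circ$. We write $ab^T$ for the transformation $z\mapsto\ip{z}{b}a$. The letters $C$ and $\delta$ denote positive constants that may change from line to line. We write $K=K_1\oplus K_2$ if $K=K_1+K_2$ and the spans of $K_1$ and $K_2$ are independent; $K$ is {\it indecomposable} if this forces a summand to be $\{0\}$. It is convenient to work with the {\it cross-positive} transformations $\Sigma(K):=-Z(K)$, so that (SW) reads
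$$\Sigma(K)=\LL(K)+\pi(K).$$

\subsection{Cross-positive and Lyapunov-like transformations}

The space $\LL(K)$ is the Lie algebra of the identity component $G(K)$ of the automorphism group of $K$. We use the following elementary facts.
\begin{itemize}
\item[(F1)] Cross-positivity needs to be checked only on pairs of extreme vectors in $\Gamma(K)$.
\item[(F2)] Property (SW) is unaffected by isomorphisms, by a change of inner product, and by passing to $K^*$. A transformation is cross-positive on $K_1\oplus K_2$ if and only if its diagonal blocks are cross-positive and its off-diagonal blocks are positive. Hence Lyapunov-like transformations are block diagonal, and $K_1\oplus K_2$ has (SW) if and only if both summands do.
\item[(F3)] A nonzero polynomial curve $\R\to K$ has even degree, since $K$ is closed and pointed. In particular, if $D\in\LL(K)$, $z\in K$, and $D^2z=0$, then $Dz=0$.
\end{itemize}

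For $\gamma=(z,y)\in\Gamma(K)$ and $D,D'\in\LL(K)$, put
$$\II_\gamma(D,D'):=\ip{DD'z}{y}.$$
This form is symmetric because $DD'-D'D\in\LL(K)$. It is positive semidefinite because $\ip{\exp(sD)z}{y}$ has a minimum at $s=0$. We call $D$ {\it flat} if $\II_\gamma(D,D)=0$ for all $\gamma\in\Gamma(K)$.

\begin{lemma}\label{flat}
\begin{itemize}
\item[$(a)$] If $S\in\pi(K)$, $(z,y)\in\Gamma(K)$, and $\ip{Sz}{y}=0$, then $\ip{SDz}{y}=0$ for all $D\in\LL(K)$.
\item[$(b)$] If $D\in\LL(K)$ is flat, then every extreme vector of $K$ is an eigenvector of $D$.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ The function $\ip{S\exp(sD)z}{y}$ has a minimum at $s=0$.

$(b)$ By the Cauchy--Schwarz inequality for $\II_\gamma$, we have $DD'\in\LL(K)$ for all $D'\in\LL(K)$. So all powers of $D$ are Lyapunov-like, and $\ip{\exp(sD)z}{y}=0$ on $\Gamma(K)$. Thus $\exp(sD)$ fixes every exposed ray. Exposed rays are dense among extreme rays by Straszewicz's theorem.
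\end{proof}

By a {\it grading} of $K$ we mean a diagonalizable $H\in\LL(K)$ with eigenvalues $0,1,2$. We denote its eigenspaces by $\V_j$, choose the inner product to make them orthogonal, and write $z=z_0+z_1+z_2$. If $z\in K$, then $z_0+sz_1+s^2z_2\in K$ for $s>0$, so the first and last nonzero components of $z$ lie in $K$. The same is true for $K^*$. Hence for $j=0,2$, the cone $K\cap\V_j$ is proper in $\V_j$, with dual $K^*\cap\V_j$. For $(z,y)\in\Gamma(K)$, the polynomial $\sum_js^j\ip{z_j}{y_j}$ has a double zero at $s=1$, and so
\begin{equation}\label{double}
\ip{z_0}{y_0}=\ip{z_2}{y_2}=-\tfrac12\ip{z_1}{y_1}.
\end{equation}

\begin{lemma}\label{inherit}
If $K$ has {\rm (SW)} and $H$ is a grading of $K$, then $F:=K\cap\V_2$ has {\rm (SW)}.
\end{lemma}

\begin{proof}
Let $A\in\Sigma(F)$. We begin with an estimate of Br{\o}ndsted--Rockafellar type \cite{br}. For unit vectors $u\in F$ and $w\in F^*$, write the Moreau decomposition $u-w=u'-w'$ with $(u',w')\in\Gamma(F)$. Then
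$$|u-u'|^2=|w-w'|^2=\ip{u-u'}{w-w'}\leq\ip{u}{w}.$$
Since $\ip{Au'}{w'}\geq 0$, we obtain by homogeneity
$$\ip{Au}{w}\geq-C\sqrt{\ip{u}{w}\,|u|\,|w|}\qquad(u\in F,\ w\in F^*).$$
By (\ref{double}), for $(z,y)\in\Gamma(K)$,
$$\ip{Az_2}{y_2}\geq-C\sqrt{|z_0|\,|y_0|\,|z|\,|y|}\geq-C\big(|z_0|\,|y|+|z|\,|y_0|\big).$$
Take $v,g,v_0,g_0$ in the relative interiors of $K$, $K^*$, $K\cap\V_0$, $K^*\cap\V_0$, respectively, and extend $A$ by zero on $\V_0\oplus\V_1$. Then $A+C(vg_0^T+v_0g^T)\in\Sigma(K)$ for large $C$, so it equals $D+S$ with $D\in\LL(K)$ and $S\in\pi(K)$. Compressing to $\V_2$ gives $A\in\LL(F)+\pi(F)$.
\end{proof}

\subsection{Extreme rays of a tame cone}

We need three facts about o-minimal structures \cite{dm}. Sets obtained from definable sets by first-order formulas are definable; thus duals, summands, and linear sections of tame cones are tame. A definable set has finitely many connected components. Finally, the points near which a definable set is a $C^3$ submanifold form a relatively open dense subset of it.

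Let $E(K)$ be the set of extreme points of a fixed compact base of $K$. We identify it with the set of extreme rays, so that $G(K)$ acts on it. If $E(K)$ is a $C^3$ manifold near $x$, we write $W_x$ for the span of $x$ and the tangent space at $x$. Any $y\in K^*$ orthogonal to $x$ is then orthogonal to $W_x$.

\begin{definition}
A point $x\in E(K)$ is {\it regular} if $E(K)$ is a $C^3$ manifold near $x$ (possibly of dimension zero) and there is $\hat x\in K^*$ with
\begin{equation}\label{expose}
\ip{x}{\hat x}=0\quad\mbox{and}\quad\ip{z}{\hat x}\geq\delta|z-x|^2\ \mbox{ for all } z\in E(K).
\end{equation}
\end{definition}

Regularity does not depend on the base and is preserved by automorphisms.

\begin{lemma}\label{dense}
If $K$ is tame, then the regular points are dense in $E(K)$.
\end{lemma}

\begin{proof}
Suppose $x$ is a point of the base that is farthest from some point $o$ of its affine hull. Then $2\ip{x-z}{x-o}\geq|z-x|^2$ on the base, so $x$ is extreme and (\ref{expose}) holds. The base is the closed convex hull of such points, because a point outside a compact convex set lies outside some ball containing that set. By Milman's theorem, such points are dense in $E(K)$. It remains to recall that the $C^3$ points are open and dense.
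\end{proof}

Let $x$ be regular, and let $z(t)$, with $t$ near $0$ in $\R^m$ and $z(0)=x$, be a $C^3$ parametrization of the extreme rays near $x$. We say that a linear transformation $A$ {\it follows $\xi\in\R^m$ at $x$} if
$$Ax-\partial_\xi z(0)\in\R x\quad\mbox{and}\quad A\,\partial_\eta z(0)-\partial_\xi\partial_\eta z(0)\in W_x\ \mbox{ for all }\eta\in\R^m.$$
Such an $A$ exists for every $\xi$.

\begin{lemma}\label{follow}
If $A$ follows $\xi$ at $x$, then $|\ip{Az}{y}|\leq C\ip{z}{\hat x}\,|y|$ on $\Gamma(K)$.
\end{lemma}

\begin{proof}
We may assume that $z$ is extreme and, by (\ref{expose}), that $z=z(t)$ with $t$ small. Write $Ax=\partial_\xi z(0)+\mu x$. By Taylor's formula,
$$Az(t)-\partial_\xi z(t)-\mu z(t)=\tau(t)+O(|t|^2),$$
where $\tau$ is linear with values in $W_x$. Hence $Az(t)$ is within $O(|t|^2)$ of $W_{z(t)}$, which is orthogonal to $y$. Now apply (\ref{expose}).
\end{proof}

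\section{Cross-positive transformations with prescribed tangencies}

We first treat the question of Schneider and Vidyasagar. The obstruction, in the spirit of \cite{gkt}, is a tangency at an extreme ray that is not an eigenvector.

For a self-dual $K$ and $e\in K^\circ$, the game $(L,e)$ has pay-off $\ip{Lx}{y}$ on the strategy set $\{x\in K:\ip{x}{e}=1\}$. It is {\it completely mixed} if all optimal strategies lie in $K^\circ$. We use two results stated in \cite{gowda} (Theorems 2.9 and 3.3; the first rests on work of Elsner \cite{elsner}). A $Z$-transformation is space-irreducible if and only if it has no eigenvector on the boundary of $K$. Over a self-dual cone, a space-irreducible $Z$-transformation with value zero is completely mixed.

\begin{theorem}\label{svthm}
For a tame proper cone $K$, the following are equivalent:
\begin{itemize}
\item[$(i)$] $K$ is polyhedral.
\item[$(ii)$] $Z(K)=\R I-\pi(K)$.
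\item[$(iii)$] Every space-irreducible $Z$-transformation lies in $\R I-\pi(K)$.
\end{itemize}
If $K$ is self-dual, these are also equivalent to:
\begin{itemize}
\item[$(iv)$] Every completely mixed $Z$-transformation with value zero equals $\rho(S)I-S$ for some $S\in\pi(K)$, where $\rho$ denotes the spectral radius.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{known}, $(i)\Rightarrow(ii)\Rightarrow(iii)$. Also $(ii)\Rightarrow(iv)$, since a completely mixed transformation with value zero annihilates an interior vector, and an interior eigenvector of $S\in\pi(K)$ belongs to $\rho(S)$.

Suppose $K$ is not polyhedral. As $E(K)$ has only finitely many isolated points, Lemma \ref{dense} gives a regular $x$ with $m>0$. Let $A$ follow some $\xi\neq 0$ at $x$, take $v\in K^\circ$, and put $L:=-A-Cv\hat x^T$ with $C$ large. By Lemma \ref{follow}, $L\in Z(K)$, and $\ip{Lz}{y}<0$ whenever $(z,y)\in\Gamma(K)$, $y\neq 0$, and $z\notin\R x$. Since $Lx\notin\R x$, there is no eigenvector of $L$ on the boundary of $K$. If $L=rI-S$ with $S\in\pi(K)$, then $\ip{Sx}{\hat x}=0$, which forces $Sx\in\R x$. This is impossible, so $(iii)$ fails.

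Finally, let $K$ be self-dual. By \cite{sv}, Theorem 6, both $L$ and $L^T$ have an eigenvector in $K$ for the eigenvalue $\alpha$ of least real part. So $L-\alpha I$ has value zero and is completely mixed, and $(iv)$ fails.
\end{proof}

Under (SW), the motion at a tangency has to be accounted for by a Lyapunov-like transformation. We now apply this idea to two tangencies at once.

\begin{proposition}\label{two}
Let $K$ be tame with {\rm (SW)}, and let
$$\Omega:=\{(x,f)\in E(K)\times E(K^*):\ \ip{x}{f}>0\}.$$
For a dense set of $(x,f)\in\Omega$, both points are regular and the map
$$\LL(K)\to(W_x/\R x)\times(W_f/\R f),\qquad D\mapsto(Dx,D^Tf),$$
is onto.
\end{proposition}

\begin{proof}
Among pairs of $C^3$ points, the rank of the pairing between $W_x$ and $W_f$ is locally constant on an open dense set. Take a pair $(x,f)\in\Omega$ of regular points in this set, and put $U:=W_f^\perp\subseteq f^\perp$. Normalize the parametrization $z(t)$ so that $\ip{z(t)}{f}$ is constant, and let $T_t:=W_{z(t)}\cap f^\perp$ be its tangent space. Then $\dim(T_t\cap U)$ is constant for small $t$.

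Fix $\xi\in\R^m$. Each vector $\partial_\eta z(0)\in T_0\cap U$ extends to a $C^1$ curve $s\mapsto\tau(s)\in T_{s\xi}\cap U$. Its derivative $\tau'(0)$ lies in $U$ and is congruent to $\partial_\xi\partial_\eta z(0)$ modulo $T_0$. Using a basis of $\V=\R x\oplus f^\perp$ adapted to $T_0\cap U$, $T_0$, and $U$, we can therefore define $A$ so that
$$A\mbox{ follows }\xi\mbox{ at }x,\qquad A(U)\subseteq U,\qquad A(\V)\subseteq f^\perp.$$
The last two conditions imply that $A^T$ follows $0$ at $f$. By Lemma \ref{follow}, for orthogonal $z\in E(K)$ and $y\in E(K^*)$,
$$|\ip{Az}{y}|\leq C\min\{p,q\},\qquad\mbox{where } p:=\ip{z}{\hat x},\ q:=\ip{\hat f}{y}.$$
Put $B:=xf^T+\hat f\hat x^T$, so that $\ip{Bz}{y}=\ip{z}{f}\ip{x}{y}+pq$. Since $f+\hat x$ and $x+\hat f$ are interior to $K^*$ and $K$, we have $\ip{z}{f}+p\geq 2\delta$ and $\ip{x}{y}+q\geq 2\delta$. Distinguishing whether or not $\max\{p,q\}\geq\delta$, we get $\ip{Bz}{y}\geq\delta\min\{p,q\}$.

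Thus $A+CB\in\Sigma(K)$ for large $C$. Write $A+CB=D+S$ with $D\in\LL(K)$ and $S\in\pi(K)$. We have $Bx\in\R x$ and $B^Tf\in\R f$. It follows that $\ip{Sx}{\hat x}=0=\ip{\hat f}{S^Tf}$, so $Sx\in\R x$ and $S^Tf\in\R f$. Hence $D$ is mapped to $(\partial_\xi z(0),0)$. Interchanging $K$ and $K^*$ completes the proof.
\end{proof}

\begin{definition}
A regular point $x$ is {\it good} if $\LL(K)x=W_x$. We then put $m(x):=\dim W_x-1$.
\end{definition}

\begin{corollary}\label{split}
Let $K$ be tame with {\rm (SW)}.
\begin{itemize}
\item[$(a)$] The good points are dense in $E(K)$ and form finitely many $G(K)$-orbits, each open in $E(K)$.
\item[$(b)$] Suppose $K$ is indecomposable and $H\in\LL(K)$. If a projection $R$ is a polynomial in $H$ and commutes with $\LL(K)$, then $R=0$ or $R=I$.
\end{itemize}
\end{corollary}

\begin{proof}
$(a)$ Density follows from Proposition \ref{two}. The orbits of good points are open and connected, so they are the components of the set of good points. That set is definable.

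$(b)$ Take $(x,f)$ as in Proposition \ref{two}. Its orbit under $(z,y)\mapsto(gz,g^{-T}y)$, $g\in G(K)$, is open, and the ratio $\ip{Rz}{y}/\ip{z}{y}$ has a constant value $c$ on this orbit. So $\ip{Rz}{f}=c\ip{z}{f}$ for $z=\exp(sH)x$ with $s$ small. By differentiation, this holds for $z=H^kx$, and hence for $z=Rx$. Therefore $c^2=c$, and
$$0\leq\ip{Rx}{f}\leq\ip{x}{f}.$$
By continuity, these inequalities hold on the closure of $\Omega$. At any other pair in $E(K)\times E(K^*)$, we have $\ip{\exp(sH)x}{f}=0$ for small $s$, so $\ip{Rx}{f}=0$ and they hold again. Thus $R$ and $I-R$ are positive, and $K=R(K)\oplus(I-R)(K)$.
\end{proof}

\section{Limits of cones and the existence of a grading}

\subsection{Lyapunov-like transformations of a limit cone}

A limit of cones may have more automorphisms than the cones approaching it. The next result shows that (SW) restricts this. Convergence of cones means Hausdorff convergence of their intersections with the unit ball.

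\begin{proposition}\label{limit}
Let $K_k$ be proper cones with {\rm (SW)} that converge to a proper cone $K_\infty$, and suppose the subspaces $\LL(K_k)$ converge to $\h$. Then $\h\subseteq\LL(K_\infty)$. Let $\Lambda\in\LL(K_\infty)$ and assume that
\begin{itemize}
\item[$(i)$] every element of $\h$ that is flat for $K_\infty$ is a multiple of $I$, and
\item[$(ii)$] for each $\gamma\in\Gamma(K_\infty)$ there is $D_\gamma\in\h$ with $\II_\gamma(\Lambda-D_\gamma,\Lambda-D_\gamma)=0$.
\end{itemize}
Then $\Lambda-D$ is flat for $K_\infty$ for some $D\in\h$.
\end{proposition}

\begin{proof}
Let $\Gamma_k$ and $\Gamma_\infty$ be the compact sets of pairs of unit vectors in $\Gamma(K_k)$ and $\Gamma(K_\infty)$. The metric projections onto $K_k$ converge to the projection onto $K_\infty$. So the Moreau decomposition shows that $\Gamma_k\to\Gamma_\infty$ in the Hausdorff metric. In particular, $\h\subseteq\LL(K_\infty)$.

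Fix a probability measure $\mu$ with support $\Gamma_\infty$, and put $\zeta(A):=\int\ip{Az}{y}\,d\mu$. Then
\begin{equation}\label{zeta}
A\in\Sigma(K_\infty),\ \zeta(A)\leq 0\ \Longrightarrow\ A\in\LL(K_\infty).
\end{equation}
Let $\mathcal{N}$ be a linear complement of $\LL(K_\infty)$ in the space of all transformations. It contains an $N_0$ with $\ip{N_0z}{y}\geq 1$ on $\Gamma_k$ for all large $k$. Consider the problem
$$\mbox{minimize }\zeta(N)\quad\mbox{subject to}\quad N\in\mathcal{N},\ \ \Lambda+N\in\Sigma(K_k).$$
There are $\varepsilon_k\to 0$ such that $\varepsilon_kN_0$ is strictly feasible. Any feasible sequence $N_k$ with $\zeta(N_k)\leq\zeta(\varepsilon_kN_0)$ tends to zero; otherwise a limit point of $N_k/\|N_k\|$ would contradict (\ref{zeta}). So for large $k$ a minimizer $N_k$ exists, and $A_k:=\Lambda+N_k\to\Lambda$.

By Lagrange duality, there is a nonnegative measure $\mu_k$, supported on the pairs in $\Gamma_k$ with $\ip{A_kz}{y}=0$, such that
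$$\int\ip{Nz}{y}\,d\mu_k=\zeta(N)\qquad(N\in\mathcal{N}).$$
Taking $N=N_0$ bounds the total masses. Along a subsequence, $\mu_k$ converges weakly to a measure $\mu_\infty$ on $\Gamma_\infty$. This measure represents $\zeta$ on $\mathcal{N}$ and, trivially, on $\LL(K_\infty)$; so it represents $\zeta$ everywhere. Applying (\ref{zeta}) to $A=Y^2$, we see that for $Y\in\LL(K_\infty)$,
\begin{equation}\label{pin}
\II_\gamma(Y,Y)=0\ \mbox{ for all }\gamma\in\operatorname{supp}\mu_\infty\ \Longrightarrow\ Y\mbox{ is flat}.
\end{equation}

Now use (SW) to choose $D_k\in\LL(K_k)$ with $A_k-D_k\in\pi(K_k)$. By Lemma \ref{flat}$(a)$,
\begin{equation}\label{contact}
\ip{(A_k-D_k)D'z}{y}=0\qquad\big((z,y)\in\operatorname{supp}\mu_k,\ D'\in\LL(K_k)\big).
\end{equation}
This relation persists when a multiple of $I$ is added to $D_k$, so we may take $D_k$ to have trace zero in it. Every point of $\operatorname{supp}\mu_\infty$ is a limit of points of $\operatorname{supp}\mu_k$.

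If $D_k$ were unbounded, a subsequence of $D_k/\|D_k\|$ would converge to a nonzero $Y\in\h$ of trace zero with $\II_\gamma(Y,Y)=0$ on $\operatorname{supp}\mu_\infty$. This contradicts (\ref{pin}) and $(i)$. So we may assume that $D_k\to D\in\h$. By (\ref{contact}), $\II_\gamma(\Lambda-D,\h)=0$ for $\gamma\in\operatorname{supp}\mu_\infty$. With $(ii)$ and the Cauchy--Schwarz inequality, this gives
$$\II_\gamma(\Lambda-D,\Lambda-D)=\II_\gamma(\Lambda-D,\Lambda-D_\gamma)+\II_\gamma(\Lambda-D,D_\gamma-D)=0.$$
The result follows from (\ref{pin}).
\end{proof}

\subsection{The grading at a good point}

We apply Proposition \ref{limit} to magnifications of a single cone. Such rescalings go back to Benz\'ecri \cite{benzecri}, and the limit has the form of the Siegel cones in Vinberg's theory of homogeneous cones \cite{vinberg}.

\begin{theorem}\label{grading}
Let $K$ be an indecomposable tame cone with {\rm (SW)}, and let $x$ be a good point with $m(x)>0$. Then $K$ has a grading $H$ with $x\in\V_0$ such that:
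\begin{itemize}
\item[$(a)$] $W_x=\R x\oplus\V_1$ and $K\cap\V_1=\{0\}$. The reflection $\sigma z:=z_0-z_1+z_2$ is an automorphism of $K$.
\item[$(b)$] $\LL(K)=\g_{-1}\oplus\g_0\oplus\g_1$, where $\g_i\V_j\subseteq\V_{i+j}$. For each $t\in\V_1$ there is a unique $D_t\in\g_1$ with $D_tx=t$, and these transformations commute.
\item[$(c)$] Put $Q(t,t'):=\frac12D_tD_{t'}x$ and $Q(t):=Q(t,t)$. Then $0\neq Q(t)\in K\cap\V_2$ for $t\neq 0$, and every extreme ray near $x$ is spanned by a vector $\exp(D_t)x=x+t+Q(t)$.
\end{itemize}
\end{theorem}

\begin{proof}
{\it Step 1: The limit cone.} Choose a decomposition $\V=\R x\oplus T\oplus U$ with $W_x=\R x\oplus T$, and let $\Pi$ be the projection onto $U$. The extreme rays near $x$ are spanned by
$$x+t+\varphi(t),\qquad t\in T,\quad\varphi(t)=Q(t)+O(|t|^3)\in U,$$
with $Q$ quadratic; we shall see that this agrees with the notation in $(c)$. Let $P$ be the closure of $\Pi(K)$. By (\ref{expose}), $\ip{Q(t)}{\hat x}\geq\delta|t|^2$ and $\ip{u}{\hat x}\geq\delta|u|$ on $P$. So $P$ is a proper cone in $U$, generated by the closure of the set of vectors $\Pi z/|\Pi z|$ with $z\in E(K)\setminus\{x\}$. Limits with $z\to x$ lie in $Q(T)$. Therefore
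\begin{equation}\label{lift}
\mbox{every extreme vector of $P$ lies in $\Pi(K)$ or in $Q(T)$.}
\end{equation}
Under the identifications $T=W_x/\R x$ and $U=\V/W_x$, neither $P$ nor $Q$ depends on the choice of $T$ and $U$.

Let $\Lambda$ act as $0,1,2$ on $\R x,T,U$, and put $K_\varepsilon:=\varepsilon^{-\Lambda}(K)$. We claim that, as $\varepsilon\downarrow 0$, these cones converge to
$$K_\infty:=\{a(x+t+Q(t))+u:\ a\geq 0,\ t\in T,\ u\in P\}.$$
Since $Q(T)\subseteq P$, this is the closed convex cone generated by $P$ and the vectors $x+t+Q(t)$; it is proper. It lies in the lower limit of the $K_\varepsilon$, because
$$\varepsilon^{-\Lambda}(x+\varepsilon t+\varphi(\varepsilon t))\to x+t+Q(t)\quad\mbox{and}\quad\varepsilon^2\varepsilon^{-\Lambda}z\to\Pi z.$$
Conversely, consider a sequence of extreme rays of the $K_\varepsilon$. After passing to a subsequence, either they are spanned by $x+t+\varepsilon^{-2}\varphi(\varepsilon t)$ with $t$ bounded, or their $U$-components dominate. In both cases every limit ray lies in $K_\infty$. As $K_\infty$ is pointed, Carath\'eodory's theorem gives the claim.

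{\it Step 2: The limit Lie algebra.} Split $D\in\LL(K)$ into blocks $D_{(i)}$ that raise the eigenvalue of $\Lambda$ by $i$. Then $\varepsilon^{-\Lambda}D\varepsilon^{\Lambda}=\sum_i\varepsilon^{-i}D_{(i)}$. So $\LL(K_\varepsilon)$ converges to the span $\h$ of the highest nonzero blocks of the elements of $\LL(K)$.

For $\xi\in T$, the transformation
$$X_\xi:\quad x\mapsto\xi,\qquad t\mapsto 2Q(\xi,t),\qquad U\to\{0\}$$
lies in $\LL(K_\infty)$, as does $\Lambda$. Since $x$ is good, $\h$ contains an element of degree one that maps $x$ to $\xi$. Its difference from $X_\xi$ has square zero, so $X_\xi\in\h$ by (F3). Let $\gamma=(z,y)\in\Gamma(K_\infty)$ with $z=a(x+t+Q(t))+u$. Then $\ip{u}{y}=0$ and $(\Lambda-X_t)^2z=4u$. So condition $(ii)$ of Proposition \ref{limit} holds with $D_\gamma=X_t$.

Suppose $Y$ is flat for $K_\infty$. The vector $x$ is extreme in $K_\infty$, so after subtracting a multiple of $I$ we may assume that $Yx=0$. By Lemma \ref{flat}$(b)$, $Y$ annihilates the connected family of extreme vectors $x+t+Q(t)$, and the extreme vectors of $P$ are eigenvectors of $Y$. In particular, $Y$ has degree zero. If $\kappa\Lambda+Y\in\h$ with $\kappa\in\{0,1\}$, then $\kappa\Lambda+Y$ is the block diagonal part of a block triangular $H\in\LL(K)$. This $H$ has the following properties:
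\begin{itemize}
\item $Hx=0$, and $H$ acts as $\kappa I$ on $W_x/\R x$;
\item $H$ is diagonalizable on $\V/W_x$, the cone $P$ is the direct sum of its intersections $P_j$ with the eigenspaces, and $Q(T)\subseteq P_{2\kappa}$.
\end{itemize}
We call such an $H$ {\it adapted, with slope $\kappa$}.

{\it Step 3: Adapted transformations.} Let $H$ be adapted. Let $\V_j$ be its generalized eigenspaces, and let $\g_\alpha$ be the generalized eigenspaces of $D\mapsto HD-DH$ on $\LL(K)$. All the eigenvalues are real, and $\g_\alpha\V_j\subseteq\V_{j+\alpha}$. We now choose $T$ inside $\V_\kappa$ and $U$ as a sum of subspaces of the $\V_j$.

If $\kappa=0$, then $W_x=\g_0x$, so all extreme vectors near $x$ lie in $\V_0$. Their span contains $W_x$ and $Q(T)$.

If $\kappa=1$, then $T=\g_1x$. Take $D\in\g_1$ and $t=Dx$. The $\V_3$-component $s^3D^3x/6$ of $\exp(sD)x$ lies in $P_3$ for all real $s$, so it vanishes. Hence $\varphi=Q$ near $0$, and
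\begin{equation}\label{parab}
Q(t)=\tfrac12D^2x,\qquad\exp(D)x=x+t+Q(t)\in K.
\end{equation}
Replacing $t$ by $st$ and letting $s\to\infty$ shows that $Q(t)\in K$.

Exclude the case $\kappa=j=1$. By these observations and (\ref{lift}), $\V_j$ is spanned by the components $z_j$ of vectors $z\in K$ with $\Pi z\in P_j$. Let $D\in\g_\alpha$ with $\alpha\neq 0$. Extend a functional $y\in P_{j+\alpha}^*$ by zero on $W_x$ and on the other summands of $P$. Then $y\in K^*$ and $(z,y)\in\Gamma(K)$, so $0=\ip{Dz}{y}=\ip{Dz_j}{y}$. Thus
\begin{equation}\label{into}
\g_\alpha\V_j\subseteq W_x\qquad\mbox{for }\alpha\neq 0,\mbox{ unless }\kappa=j=1.
\end{equation}

Suppose $\kappa=0$. As $W_x\subseteq\V_0$, (\ref{into}) gives $D^2=0$ for $D\in\g_\alpha$ with $\alpha\neq 0$, and so $D=0$. Hence the spectral projections of $H$ commute with $\LL(K)$. By Corollary \ref{split}$(b)$, zero is the only eigenvalue of $H$, so its diagonalizable block diagonal part $Y$ vanishes. This verifies condition $(i)$ of Proposition \ref{limit}. That proposition and Step 2 now provide an adapted $H$ with slope one, which we fix.

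{\it Step 4: The eigenvalues of $H$ are $0,1,2$.} Let $D\in\g_\alpha$ with $\alpha\neq 0,1$. Then $Dx\in W_x\cap\V_\alpha=\{0\}$. So $D$ preserves $W_x$ and induces an element of $\LL(P)$. By (F2) this element preserves the span of each $P_j$, and hence is zero. Thus $D(\V)\subseteq W_x$. If also $\alpha\neq-1$, then $D(W_x)=\{0\}$, so $D^2=0$ and $D=0$. Therefore $\LL(K)=\g_{-1}\oplus\g_0\oplus\g_1$, and $\g_{-1}\V_j=\{0\}$ unless $j\in\{1,2\}$.

By (\ref{into}), $\g_1\V_j=\{0\}$ unless $j\in\{-1,0,1\}$. If $z\in K$ and $\Pi z\in P_{-1}$, then $z_{-1}=\lim_{s\to\infty}e^{-s}\exp(-sH)z\in K$. So $K\cap\V_{-1}$ spans $\V_{-1}$. For $z\in K\cap\V_{-1}$ and $D\in\g_1$, we have $Dz\in\R x$. If $Dz\neq 0$, then by (\ref{parab}) the curve $\exp(sD)z$ has degree one or three, contrary to (F3). Hence $\g_1\V_{-1}=\{0\}$.

It follows that the spectral projection onto $\V_0\oplus\V_1\oplus\V_2$ commutes with $\LL(K)$. By Corollary \ref{split}$(b)$, it is the identity.

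{\it Step 5: $H$ is diagonalizable.} The subspace $\V_1':=\{v\in\V_1:\g_1v=0\}$ is $H$-invariant, and $\V_1'\cap T=\{0\}$ by (\ref{parab}). Suppose $z\in K$ and $z_2=0$. For $D\in\g_1$, the $\V_2$-component $sDz_1+\frac12s^2D^2z_0$ of $\exp(sD)z$ lies in $P_2$ for all $s$. So $z_1\in\V_1'$.

Applying this to the lifts in (\ref{lift}) of the extreme vectors of $P_1$, we get $\V_1=T\oplus\V_1'$. Applying it to those of $P_0$, we find that they lie in $\V_0$; so $K\cap\V_0$ spans $\V_0$. As $H^2=0$ on $\V_0$, (F3) gives $H=0$ there. Finally, $H$ is scalar on each of $T$, $\V_1'$, and $\V_2$, since these embed in $W_x/\R x$ or $\V/W_x$. Thus $H$ is a grading.

{\it Step 6: The reflection.} We claim that $\sigma z\in K\cup(-K)$ for every extreme vector $z$. By Corollary \ref{split}$(a)$, it suffices to prove this near each good point $x'$. If $m(x')=0$, then $x'$ is an eigenvector of $H$ and the claim is clear.

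Otherwise, apply Steps 1--3 at $x'$, obtaining $T',U',Q'$, and write vectors as $ax'+t+u$. By (\ref{parab}), the equation $au=Q'(t)$ holds for all extreme vectors near $x'$, and every solution with $a\neq 0$ lies in $K\cup(-K)$. Let $z=x'+t+Q'(t)$ with $t$ small. The curve $z_0+sz_1+s^2z_2$ satisfies the equation for $s$ near $1$, hence for all $s$. In particular, $\sigma z$ satisfies it. For the same reason, $\sigma$ preserves the span of these vectors $z$. So the $a$-coordinate of $\sigma z$ is a nonzero polynomial in $t$. The claim follows for a dense set of $t$, and then for all small $t$ by continuity.

Let $z$ be extreme. If $\sigma z\in-K$, then $z_0=z_2=0$, so $z\in\V_1'$. If $\sigma z\in K$, then $\pm\Pi z_1\in P_1$, so $z\in\V_0\oplus T\oplus\V_2$. Since $K$ is indecomposable, $\V_1'=\{0\}$. This proves $(a)$.

The elements of $\g_1$ commute because $\g_2=\{0\}$. If $D\in\g_1$ and $Dx=0$, then $D$ annihilates $\V_1=\g_1x$; so $D^2=0$ and $D=0$. This proves $(b)$, and $(c)$ follows from (\ref{parab}).
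\end{proof}

\section{Tame cones with the Stern--Wolkowicz property}

In this section we prove the following.

\begin{theorem}\label{main}
Let $K$ be a tame proper cone. Then $Z(K)=\LL(K)-\pi(K)$ if and only if $K$ is a direct sum of a polyhedral cone and Lorentz cones, where either kind of summand may be absent.
\end{theorem}

The `if' part follows from Theorem \ref{known}$(1)$, $(2)$ and (F2). We prove the `only if' part by induction on $\dim\V$. In view of (F2), we make the following standing assumption:
\begin{center}
{\it $K$ is tame, indecomposable, nonpolyhedral, and has {\rm (SW)},\\ and the theorem holds in all smaller dimensions.}
\end{center}
The same is then true of $K^*$. We must show that $K$ is a Lorentz cone.

By Corollary \ref{split}$(a)$, there are good points with $m(x)>0$. Let $x$ be any one of them, and use the notation of Theorem \ref{grading}. By Lemma \ref{inherit} and the induction hypothesis,
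$$F:=K\cap\V_2$$
is the direct sum of a polyhedral cone $F_{\rm pol}$ and Lorentz cones. We take the summands to be orthogonal.

\subsection{A family of cross-positive transformations}

\begin{lemma}\label{bound}
For $(z,y)\in\Gamma(K)$, we have $\ip{z_2}{y_2}\leq C|z_0|\ip{x}{y}$.
\end{lemma}

\begin{proof}
By (\ref{double}), we may assume that $z_0\neq 0$. Define $R$ on $\V_1$ by $Rt:=D_tz_0$. Then $Q(t',Rt)=\frac12D_{t'}D_tz_0$ is symmetric in $t$ and $t'$. Pairing with an interior vector of $F^*$ shows that $R$ is self-adjoint for an inner product. So $R$ is diagonalizable, and $Q(t,t')=0$ for $t,t'$ in different eigenspaces. Its eigenvalues are at most $\lambda:=C|z_0|$. Hence $\lambda Q(t)-Q(t,Rt)\in F$ for all $t$.

The $\V_2$-component of $\exp(D_t)z$ is $z_2+2Q(t,z_1)+Q(t,Rt)\in F$. Adding, and taking $t=-z_1/\lambda$, we get $\lambda z_2-Q(z_1)\in F$. Since $y$ is nonnegative on the curve $x+sz_1+s^2Q(z_1)$,
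$$\ip{z_1}{y_1}^2\leq 4\ip{x}{y}\ip{Q(z_1)}{y_2}\leq 4\lambda\ip{x}{y}\ip{z_2}{y_2}.$$
By (\ref{double}), the left side equals $4\ip{z_2}{y_2}^2$.
\end{proof}

\begin{lemma}\label{key}
Let $F'$ be a direct summand of $F$, and let $\Q\subseteq F'$ be the closure of the projection of $Q(\V_1)$ to $F'$. Take $p\in F'$ and $g\in F'^*$, and put
$$\omega(u,w):=\sqrt{\ip{u}{w}\ip{u}{g}\ip{p}{w}}\qquad(u\in F',\ w\in F'^*).$$
Suppose a linear transformation $N$ on $\operatorname{span}F'$ satisfies
$$\ip{Nu}{w}\geq-C\omega(u,w)\ \mbox{ on }F'\times F'^*,\qquad\ip{Nu}{w}\geq-2\omega(u,w)\ \mbox{ on }\Q\times F'^*.$$
Then there are $D\in\g_0$ with $Dx=0$ and a constant $C'$ such that
\begin{equation}\label{keyineq}
\ip{(N-D)u}{w}^2\leq C'|u|\,|w|\,\big(\ip{Nu}{w}+2\omega(u,w)\big)\quad\mbox{on }\Q\times F'^*.
\end{equation}
Moreover, $D$ restricts to an element of $\LL(F')$, and $\exp(sD)Q(t)=Q(\exp(sD)t)$; in particular, $\exp(sD)$ preserves $\Q$.
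\end{lemma}

\begin{proof}
Extend $N$ by zero on the other summands of $F$. Put $\ell:=x/|x|^2+k\hat x$ with $k$ large, and define
$$Az:=\ip{z_2}{g}x+\ip{z_0}{\ell}p+Nz_2.$$
We check that $A\in\Sigma(K)$. Let $(z,y)\in\Gamma(K)$ with $z$ extreme, and let $u,w$ be the components of $z_2,y_2$ in $\operatorname{span}F'$. Note that $\ip{u}{w}\leq\ip{z_2}{y_2}$.

If $z=x+t+Q(t)$, then $u\in\Q$, $\ip{z_0}{\ell}=1$, and $\ip{x}{y}=\ip{z_2}{y_2}$ by (\ref{double}). The arithmetic-geometric mean inequality gives $\ip{Az}{y}\geq 2\omega(u,w)+\ip{Nu}{w}\geq 0$.

Suppose $z$ is not a multiple of such a vector. Then neither is $\exp(-sH)z$, which tends to $z_0$ as $s\to\infty$. By Theorem \ref{grading}$(c)$, $z_0$ lies outside a fixed open conic neighbourhood of $x$, so $\ip{z_0}{\hat x}\geq\delta|z_0|$. By Lemma \ref{bound}, for large $k$ we have $\ip{z_0}{\ell}\geq 0$ and $4\ip{z_0}{\ell}\ip{x}{y}\geq C^2\ip{u}{w}$, with $C$ as in the hypothesis. Hence $\ip{Az}{y}\geq C\omega(u,w)+\ip{Nu}{w}\geq 0$.

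By (SW), $A$ differs from a positive transformation by an element of $\LL(K)$. As $A$ commutes with $\sigma$, we may average over conjugation by $\sigma$ and take this element in $\g_0$. Since $\g_0x\subseteq\R x$, we obtain
$$S:=A-D+\theta I\in\pi(K),\qquad D\in\g_0,\quad Dx=0,\quad\theta\in\R.$$
The flow of $D$ fixes $x$ and preserves the $\V_j$. This and (F2) give the last assertions of the lemma.

Take $t\in\V_1$ and $w\in F'^*$, let $u$ be the projection of $Q(t)$, and put
$$b:=\ip{Nu}{w},\qquad c:=\ip{u}{w},\qquad d:=\ip{Du}{w}.$$
For $r,s>0$, let $z=\exp(sD_t)x\in K$ and $y=\exp(-rD_t^T)w\in K^*$. Then $\ip{z}{y}=c(s-r)^2$. Also, $\ip{Dz}{y}$ equals $ds^2$ plus a multiple of $rs$, and it vanishes when $r=s$; so it is $ds(s-r)$. Therefore
$$0\leq\ip{Sz}{y}=c\ip{u}{g}r^2s^2+\ip{p}{w}+bs^2-ds(s-r)+\theta c(s-r)^2.$$
Divide by $rs$, fix the ratio $s/r=1+h$, and take the infimum over the product $rs$. We get
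$$0\leq\big(b+2\omega(u,w)\big)+(b-d)h+\theta c\,\frac{h^2}{1+h}\qquad(h>-1).$$
By continuity this holds for all $u\in\Q$. For unit vectors $u,w$, the numbers $b-d$ and $c$ are bounded. Taking $h=-\delta(b-d)$ with a small fixed $\delta$ gives (\ref{keyineq}).
\end{proof}

\subsection{The summands of $F$}

\begin{lemma}\label{nolorentz}
$Q(\V_1)\subseteq F_{\rm pol}$.
\end{lemma}

\begin{proof}
Suppose $\Q\neq\{0\}$ for some Lorentz summand $F'$. Identify $F'$ with the cone (\ref{lorentz}), which is self-dual for the inner product
$$\ip{u}{w}=\alpha\alpha'+2\eta\cdot\eta'+\beta\beta',\qquad u=(\alpha,\eta,\beta),\ w=(\alpha',\eta',\beta').$$
Take $g=(1,0,0)$ and $p=(0,0,1)$, so that $\omega^2=\alpha\beta'\ip{u}{w}$. Fix a unit vector $a\in\R^d$. We apply Lemma \ref{key} twice.

First, we show that $p\in\Q$. This is clear if $\alpha$ vanishes on $\Q$, so assume it does not. Let $Nu:=(0,\alpha a,2a\cdot\eta)$. On $F'\times F'$,
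$$\ip{Nu}{w}=2a\cdot(\alpha\eta'+\beta'\eta)\quad\mbox{and}\quad\omega^2\geq|\alpha\eta'+\beta'\eta|^2.$$
So the hypotheses of Lemma \ref{key} hold; let $D$ be the resulting transformation. Fix $u\in\Q$ with $\alpha>0$, and let $w=(1,-\varepsilon a,\varepsilon^2)$ with $\varepsilon\downarrow 0$. Then
$$\ip{Nu}{w}=-2\varepsilon(\alpha-\varepsilon\,a\cdot\eta),\qquad\omega^2=\varepsilon^2(\alpha-\varepsilon\,a\cdot\eta)^2+O(\varepsilon^4).$$
Hence $\ip{Nu}{w}+2\omega=O(\varepsilon^3)$. By (\ref{keyineq}), the polynomial $\ip{(N-D)u}{w}$ in $\varepsilon$ has no constant or linear term. That is,
$$\alpha(Du)=0\quad\mbox{and}\quad a\cdot\eta(Du)=\alpha(u)\qquad(u\in\Q,\ \alpha(u)>0).$$
Along the curve $\exp(sD)u\in\Q$, therefore, $\alpha$ is constant and $|\eta|\to\infty$. Since $\alpha\beta\geq|\eta|^2$, the direction of this curve tends to $p$. Thus $p\in\Q$. The coordinates can be chosen so that $p$ spans any given extreme ray, so $\Q$ contains the whole boundary of $F'$.

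Second, define a new $N$ by
$$\ip{Nu}{w}:=2\beta\alpha'-6\,\eta\cdot\eta'.$$
(This choice is adapted from the $3\times 3$ example in \cite{kost}.) We claim that $\ip{Nu}{w}\geq-2\omega$ on $F'\times F'$. We may assume that $k:=\eta\cdot\eta'>0$. Then $\alpha\beta\alpha'\beta'\geq k^2$, so $\ip{u}{w}\geq 4k$ and
$$2\beta\alpha'+2\omega\geq 2\beta\alpha'+2\sqrt{k\alpha\beta'}+2\sqrt{k\alpha\beta'}\geq 6\,(k\,\alpha\beta\alpha'\beta')^{1/3}\geq 6k.$$
This proves the claim. Equality $\ip{Nu}{w}=-2\omega$ holds when $u=w$ is one of the boundary vectors $g$, $p$, or $u_\pm:=(1,\pm a,1)$. So Lemma \ref{key} gives $D\in\LL(F')$ with
$$\ip{Dg}{g}=\ip{Dp}{p}=0,\qquad\ip{Du_+}{u_+}=\ip{Du_-}{u_-}=-4.$$
But $g\perp p$, $u_+\perp u_-$, and $v:=u_++u_-=2(g+p)$. As $D$ is Lyapunov-like, the two expressions for $v$ give $\ip{Dv}{v}=0$ and $\ip{Dv}{v}=-8$, a contradiction.
\end{proof}

Let $w_1,\ldots,w_n$ span the distinct extreme rays of $F_{\rm pol}^*$, and put $Q_i(t):=\ip{Q(t)}{w_i}$. These are positive semidefinite quadratic forms on $\V_1$. By Lemma \ref{nolorentz}, they are not all zero.

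\begin{lemma}\label{poly}
If $Q_1$ is positive definite, then $Q_i=0$ for all $i\neq 1$.
\end{lemma}

\begin{proof}
Suppose $Q_2\neq 0$. We apply Lemma \ref{key} to $F'=F_{\rm pol}$, for which $\Q=Q(\V_1)$. Take $g$ interior to $F'^*$. Choose $p,v\in F'$ with
$$\ip{p}{w_1}=0,\quad\ip{p}{w_i}>0\ \ (i\neq 1),\qquad\ip{v}{w_1}=1,\quad\ip{v}{w_2}=0,$$
and put $N_0:=vw_1^T-I$. Then $\ip{N_0u}{w_1}=0$ for all $u$. For $i\neq 1$ and unit vectors $u\in F'$,
$$-\ip{N_0u}{w_i}\leq\ip{u}{w_i}\quad\mbox{and}\quad\omega(u,w_i)\geq\delta\sqrt{\ip{u}{w_i}}.$$
So the positive part of $-\ip{N_0u}{w_i}/\omega(u,w_i)$, taken to be zero when $\ip{u}{w_i}=0$, is continuous on the unit vectors of $F'$. Its maximum over $i\neq 1$ and unit vectors $u\in\Q$ is attained, and it is positive, as the case $i=2$ shows.

Let $N$ be the positive multiple of $N_0$ for which this maximum is $2$. The hypotheses of Lemma \ref{key} hold for each $w_i$, and hence on all of $F'^*$, because $\omega$ is superadditive in $w$. Let $D$ be given by the lemma. Since $F'$ is polyhedral, $D^Tw_i=d_iw_i$ for some numbers $d_i$.

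By (\ref{keyineq}), we have $d_1=0$, while $d_i<0$ for an index $i$ attaining the maximum; for this index, $Q_i\neq 0$. So the flow of $D$ on $\V_1$ preserves the definite form $Q_1$, and is therefore bounded. Yet it multiplies $Q_i$ by $e^{sd_i}$ for all real $s$. This is a contradiction.
\end{proof}

\begin{lemma}\label{moved}
Every extreme ray of $K$ that is not fixed by $G(K)$ is good.
\end{lemma}

\begin{proof}
By Corollary \ref{split}$(a)$, such a ray lies in the closure of the orbit of a good point $x$ with $m(x)>0$. The subspace
$$W:=\R x\oplus\V_1\oplus\operatorname{span}Q(\V_1)$$
is spanned by the extreme vectors near $x$, so it is $G(K)$-invariant. It thus contains the entire orbit of the given ray, which is an infinite set of rays.

Let $z\in W$ be an extreme vector of $K$, with $z_0=ax$. If $a>0$, then $\exp(-D_{z_1/a})z$ is extreme and lies in $ax+F$. So it equals $ax$, and $z$ is good. If $a=0$, then $z_1\in K\cap\V_1=\{0\}$. By Lemma \ref{nolorentz}, $z$ then spans one of the finitely many extreme rays of $F_{\rm pol}$. Hence the orbit of the given ray contains a good point.
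\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem \ref{main}]
Among all good points of $K$ and of $K^*$, choose one for which $m$ takes its least positive value. Passing to $K^*$ if necessary, we may assume that it is a point $x$ of $K$. Number the $w_i$ so that $Q_1\neq 0$, and put $w:=w_1$.

Every $y\in K^*$ orthogonal to $x$ has $y_1=0$. So the face $K^*\cap x^\perp$ is the direct sum of $F^*$ and a cone in $\V_0$. In particular, $w$ is extreme in $K^*$. We have
$$\g_{-1}^Tw=\{0\},\qquad\g_0^Tw\subseteq\R w,\qquad\ip{D_t^Tw}{t'}=2\ip{Q(t,t')}{w}\quad(t,t'\in\V_1).$$
Hence the orbit of the ray of $w$ has dimension $\operatorname{rank}Q_1$, which lies between $1$ and $m(x)$. By Lemma \ref{moved} applied to $K^*$, this ray is good. Minimality now gives $m(w)=\operatorname{rank}Q_1=m(x)$.

So $Q_1$ is definite and, by Lemma \ref{poly}, all the other $Q_i$ vanish. The common kernel of $w_2,\ldots,w_n$ in $\operatorname{span}F_{\rm pol}$ is then a line. Let $q$ span it, with $\ip{q}{w}=1$. We obtain
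\begin{equation}\label{ray}
Q(t)=Q_1(t)\,q\quad\mbox{and}\quad F=\R_+q\oplus(F\cap w^\perp).
\end{equation}

For $y\in K^*\cap x^\perp$, the form $\II_{(x,y)}$ has $\g_{-1}\oplus\g_0$ in its kernel, and $\II_{(x,y)}(D_t,D_t)=2\ip{Q(t)}{y}$. So {\it exactly one extreme ray $y$ of $K^*$ orthogonal to $x$ has $\II_{(x,y)}\neq 0$}, namely that of $w$. Since $m(w)$ is also minimal, the same statement holds at $w$. Thus $x$ spans the only extreme ray $z$ of $K$ orthogonal to $w$ with $\II_{(z,w)}\neq 0$.

Let $K'$ be the cone generated by the other extreme rays of $K$ orthogonal to $w$. As $D_\xi^3=0$, we have
\begin{equation}\label{rest}
K\cap w^\perp=\R_+x+K',\qquad\ip{\exp(D_\xi)z'}{w}=0\quad(z'\in K',\ \xi\in\V_1).
\end{equation}
The Lorentz cone
$$K'':=\{\alpha x+t+\beta q:\ t\in\V_1,\ \alpha,\beta\geq 0,\ \alpha\beta\geq Q_1(t)\}$$
is generated by $q$ and the vectors $x+t+Q(t)$, so it lies in $K$. On its span,
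\begin{equation}\label{poly2}
\ip{\exp(D_\xi)(\alpha x+t+\beta q)}{w}=\alpha Q_1(\xi)+2Q_1(\xi,t)+\beta.
\end{equation}
Comparing (\ref{rest}) and (\ref{poly2}), we see that the spans of $K'$ and $K''$ are independent.

Let $z\in K$. By (\ref{ray}), the vector $z_0+z_2-\ip{z_2}{w}q$ lies in $K\cap w^\perp$. So by (\ref{rest}), $z=z'+z''$ with $z'\in K'$ and $z''\in\operatorname{span}K''$. The polynomial (\ref{poly2}) for $z''$ equals $\ip{\exp(D_\xi)z}{w}$, which is nonnegative for all $\xi$. Hence $z''\in K''$. We conclude that $K=K'\oplus K''$. Since $K$ is indecomposable, $K=K''$ is a Lorentz cone.
\end{proof}

\begin{example}
Each of the following cones is tame and indecomposable, and is neither polyhedral nor a Lorentz cone:
\begin{itemize}
\item the exponential cone, and the power cones $\{(a,b,c):a,b\geq 0,\ a^\theta b^{1-\theta}\geq|c|\}$ with $0<\theta<1$, $\theta\neq\frac12$;
\item the $p$-norm cones of dimension at least three with $1<p<\infty$, $p\neq 2$;
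\item the copositive and completely positive cones of order at least three;
\item the indecomposable homogeneous cones of rank at least three, whether self-dual or not.
\end{itemize}
By Theorem \ref{main}, each carries a $Z$-transformation outside $\LL(K)-\pi(K)$. The last family includes the cones of \cite{kost}.
\end{example}

\section{Concluding remarks}

Among tame proper cones, we showed that the polyhedral and Lorentz cones and their direct sums are the only ones with the Stern--Wolkowicz property. Equivalently, they are the only tame proper cones for which $\LL(K)-\pi(K)$ is closed. On every other tame proper cone, results about all $Z$-transformations, such as the completely mixed theorem of \cite{gowda}, cover transformations that cannot be written in terms of a Lyapunov-like and a positive part.

We have not classified cones that are not tame, where the examples in \cite{gkt} show that the answer is different. It would be interesting to know whether an arbitrary indecomposable proper cone with (SW) and $\LL(K)\neq\R I$ must be a Lorentz cone. Lemma \ref{inherit} and Proposition \ref{limit} do not use tameness and may be useful for this question.

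\end{document}
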